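# DETERMINISTIC LDPC MATRICES CAN BEAT GAUSSIAN MATRICES: A SHARP BASIS PURSUIT THRESHOLD FOR RANDOM SIGNED SUPPORTS OF SIZE o(n)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zero-one matrices of large girth, with column weight about $c\ln(n/k)$ and row weight about $\lambda n/k$, have been proposed as deterministic measurement matrices. We ask which constants $c$ and $\lambda$ actually work. We answer this for $k=o(n)$ and signals with uniformly random support, random signs and arbitrary magnitudes. For every regular matrix of this kind with sufficient girth, basis pursuit has a sharp threshold at $\kappa(\lambda)\,k\ln(n/k)$ rows, with $\kappa$ explicit. Girth six is sufficient if $k\le n^{1-\beta}$ for a fixed $\beta>0$. As $\lambda\to\infty$, $\kappa(\lambda)$ tends to the Gaussian constant $2$, but it does so from below. For $n^\beta\le k=o(n)$ and large $n$, we obtain explicit zero-one matrices that succeed with $1.95\,k\ln(n/k)$ rows, where Gaussian matrices fail. We also determine the sharp threshold of the LP decoding property on which earlier analyses of these matrices rest.

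## 1. INTRODUCTION

Let $\mathbf x\in\mathbb R^n$ have $k$ nonzero entries, and suppose that we observe

$$\mathbf y=\mathbf A\mathbf x$$

for an $m\times n$ matrix $\mathbf A$. Basis pursuit returns a vector of least $\ell_1$ norm that agrees with the observations. If $\mathbf A$ is Gaussian, $k\to\infty$ and $k=o(n)$, it passes from failure to success at $m=(2+o(1))k\ln(n/k)$ [1–3].

The Gaussian transition is widely regarded as universal. It has been observed for sparse binary matrices [4] and for many other random and deterministic families [5, 6]. For $k$ and $m$ proportional to $n$, Chen *et al.* [7] recently proved it for a large class of deterministic matrices.

A separate line of work uses parity-check matrices of LDPC codes. Dimakis, Smarandache and Vontobel [8] showed that guarantees for LP decoding [9] carry over to basis pursuit. Combined with the girth analysis of [10, 11], this gave explicit matrices for linear sparsity [8, 12]. Saber Tehrani, Dimakis and Caire [13] extended the approach to smaller $k$, with column weight $\Theta(\log(n/k))$ and row weight $\Theta(n/k)$. They assert that suitable constants exist, and do not compare them with the Gaussian one.

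In this paper we find the whole set of constants that work. With these degrees each measurement sees only $O(1)$ nonzero entries on average, so no central limit theorem applies to it. The threshold is then different from the Gaussian one, and it can be lower. To our knowledge, no deterministic construction was previously known to reach the constant $2$ for sublinear $k$, or to go below it.

Note that the gain is asymptotic, and we make no claim about practical sizes. It is proved for random signs. For the guarantee of [13], which covers all signs on a random support, we only bracket the threshold.

We use a local dual certificate for achievability and a local descent direction for the converse. Inexact certificates are a standard tool [14], and [7] also pairs one with a projected descent direction. We control the errors of the certificate with the skinny trees of [10, 11]. Building bad vectors from depth-two neighborhoods is an idea of Vontobel and Koetter [15].

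### 1.1. Our contribution

Throughout, $n\to\infty$ and $p=k/n\to0$. The zero-one matrix $\mathbf A$ has exactly $d$ ones in each column and at most $D$ in each row, where

$$pD\to\lambda,\qquad d/\ln(1/p)\to c,\qquad 0<\lambda,c<\infty. \tag{1}$$

These are the degrees $d_\ell,d_r$ of [13]. We call $\mathbf A$ *regular* if every row has weight $D$. In that case $m=(c/\lambda+o(1))\,k\ln(n/k)$.

We call $\mathbf A$ *admissible* if it satisfies (1) and one of the following conditions.

- **(G)** Its bipartite graph has girth greater than $4T+4$, for an integer $T\ge1$ with $(d-1)^T\ge\ln n$.
- **(O)** Two columns share at most $t$ ones, and two rows share at most $\omega$ ones. Here $\omega\ge1$ and $p\omega\le n^{-\beta}$, and $t$ and $\beta>0$ are fixed.

Girth six implies (O) when $k\le n^{1-\beta}$. Girth six also forces $n\binom d2\le\binom m2$, so for regular matrices it is impossible when $k=o(\sqrt n)$. Condition (O) extends into that range.

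Let $N^+,N^-$ be independent Poisson variables of mean $\lambda/2$. Put $Z=N^+-N^-$ and $N=N^++N^-$. Since $\mathbb E|Z|<\lambda$, there is a unique $s>0$ with

$$\mathbb E\sqrt{s^2+Z^2}=\lambda. \tag{2}$$

Define

$$J(\lambda)=\frac1\lambda\,\mathbb E\Big[Z\operatorname{arsinh}\frac Zs\Big]+\ln\frac s\lambda,\qquad \kappa(\lambda)=\frac1{\lambda J(\lambda)}.$$

The *sign pattern* $\xi\in\{0,\pm1\}^n$ has a uniformly random support $\mathcal S$ of size $k$, and independent uniform signs on $\mathcal S$.

**Theorem 1** *Let $\mathbf A$ be admissible.*

*(a) If $cJ(\lambda)>1$, there is $\gamma>0$ such that the following holds for large $n$ with probability at least $1-1/n$. For every $\mathbf x$ with $\xi_ix_i\ge0$ on $\mathcal S$, every basis pursuit solution satisfies $\|\hat{\mathbf x}-\mathbf x\|_1\le(2/\gamma)\|\mathbf x_{\overline{\mathcal S}}\|_1$. In particular, every signal with sign pattern $\xi$ is recovered exactly.*

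*(b) If $cJ(\lambda)<1$ and $\mathbf A$ is regular, then with probability tending to one no signal with sign pattern $\xi$ is recovered.*

Thus all regular admissible matrices have the same threshold, $m=\kappa(\lambda)\,k\ln(n/k)$. Lemma 2 shows that

$$\kappa(4/5)<1.948,\qquad \kappa(\lambda)=2-\frac1{6\lambda^2}+O(\lambda^{-3})\quad(\lambda\to\infty). \tag{3}$$

Numerically, the minimum of $\kappa$ is about $1.945$.

**Theorem 2** *Fix $\beta>0$ and let $n^\beta\le k=o(n)$. For large $n$, a deterministic polynomial-time algorithm constructs a zero-one matrix with at most $1.95\,k\ln(n/k)$ rows that satisfies the conclusion of Theorem 1(a).*

The analysis in [13] goes through the fundamental cone property FCP$(\mathcal S,C)$, recalled in Section 2.2. It treats $C=1$ and leaves $C>1$ for future work. We find the exact threshold for every fixed $C\ge1$. Let KL denote the binary relative entropy, and put

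$$J_C(\lambda)=\mathrm{KL}\big(e^{-\lambda}/C\,\big\|\,\lambda e^{-\lambda}\big)\ \text{ if } C\lambda<1,\qquad J_C(\lambda)=0\ \text{ otherwise.}$$

**Theorem 3** *Let $\mathbf A$ be admissible. If $cJ_C(\lambda)>1$, then for large $n$, FCP$(\mathcal S,C)$ holds with probability at least $1-1/n$. If $cJ_C(\lambda)<1$ and $\mathbf A$ is regular, it fails with probability tending to one.*

For $\lambda<1$ we have $\lambda J_1(\lambda)\le\lambda\ln(1/\lambda)\le1/e$. So no argument through LP decoding can bring these matrices down to the Gaussian constant. Numerically, the best constant on that route is about $4.78$. For regular admissible matrices, the constant for all signs lies between $\kappa(\lambda)$ and $1/(\lambda J_1(\lambda))$.

## 2. BACKGROUND AND PRELIMINARIES

### 2.1. Compressed sensing preliminaries

Let $\mathcal N(\mathbf A)$ be the nullspace of $\mathbf A$, and put

$$\Phi(\nu)=\langle\xi,\nu\rangle+\|\nu_{\overline{\mathcal S}}\|_1.$$

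This is the directional derivative of the $\ell_1$ norm at any signal with sign pattern $\xi$. One vector $\nu\in\mathcal N(\mathbf A)$ with $\Phi(\nu)<0$ therefore gives the conclusion of Theorem 1(b).

If $\xi_ix_i\ge0$ on $\mathcal S$, then $\|\mathbf x+\nu\|_1\ge\|\mathbf x\|_1+\Phi(\nu)-2\|\mathbf x_{\overline{\mathcal S}}\|_1$. So Theorem 1(a) follows from

$$\Phi(\nu)\ge\gamma\|\nu\|_1\quad\text{for all }\nu\in\mathcal N(\mathbf A). \tag{4}$$

### 2.2. Channel coding preliminaries

We call the columns *variables* and the rows *checks*, and identify a check with its set of variables. Two distinct variables are *neighbors* if they share a check. The fundamental cone [9, 15] is

$$\mathcal K=\Big\{\mathbf w\ge0:\ w_i\le\sum_{j\in a\setminus i}w_j\ \text{ for all checks } a \text{ and all } i\in a\Big\}.$$

The property FCP$(\mathcal S,C)$ says that $C\|\mathbf w_{\mathcal S}\|_1<\|\mathbf w_{\overline{\mathcal S}}\|_1$ for all nonzero $\mathbf w\in\mathcal K$. For $C=1$ it says that LP decoding corrects the error pattern $\mathcal S$. By the triangle inequality, $\nu\in\mathcal N(\mathbf A)$ implies $|\nu|\in\mathcal K$. This is the bridge of [8].

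### 2.3. Independent labels

Deleting an element of $\mathcal S$ can only increase $\Phi$, and it preserves FCP. Also, a binomial variable with integer mean $k$ has median $k$. We may therefore take the *labels* $\xi_i$ to be independent, with $\mathbb P(\xi_i=1)=\mathbb P(\xi_i=-1)=p/2$. This costs at most a factor of two in the probabilities that we bound. In a converse we may also lower $p$.

If a check has fewer than $D$ variables, we pad it to $D$ labels with independent dummy labels of its own. These are used only in the analysis.

The *state* of a check $a$ is $W_a=(Z_a,N_a)$, the sum of its labels and the number of nonzero ones. We write $W_{a\setminus i}$ for the state with the label of $i$ omitted. A state formed from $D'$ labels is within total variation distance $D'p^2+|pD'-\lambda|$ of $W=(Z,N)$, by the usual Poisson approximation.

### 2.4. The threshold function

The function $J$ is continuous, by dominated convergence and the strict monotonicity of (2) in $s$.

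**Lemma 1** *We have $J(\lambda)=\sup_f\{\mathbb Ef(Z+1)-\ln\mathbb Ee^{f(Z)}\}>0$, where $f$ ranges over bounded odd functions.*

*Proof.* For odd $f$, the Poisson size-bias identity and symmetry give

$$\mathbb E[Zf(Z)]=\tfrac\lambda2\,\mathbb E[f(Z+1)-f(Z-1)]=\lambda\,\mathbb Ef(Z+1).$$

Let $g(z)=(\sqrt{s^2+z^2}+z)/\lambda=(s/\lambda)e^{\operatorname{arsinh}(z/s)}$. At the argument $Z$ we have $\mathbb Eg=1$, $\mathbb E[gf]=\mathbb Ef(Z+1)$ and $\mathbb E[g\ln g]=J$. In particular $J>0$, since $g$ is not constant.

Gibbs' inequality gives $\mathbb E[gf]-\ln\mathbb Ee^f\le\mathbb E[g\ln g]$. Equality holds for $f(z)=\operatorname{arsinh}(z/s)$, and it is approached by the truncations of this function. ∎

**Lemma 2** *We have $J(4/5)>0.642$, and (3) holds.*

*Proof.* Let $P_z=\mathbb P(Z=z)=e^{-\lambda}I_{|z|}(\lambda)$, with $I$ the modified Bessel function. For $\lambda=4/5$, to six decimals,

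$$P_0=0.524149,\quad P_1=0.194499,\quad P_2=0.037902,\quad P_3=0.004988.$$

Take the odd function $f(z)=\ln(5.5\min(z,3))$ for $z\ge1$. Then

$$\mathbb Ef(Z+1)=(P_0-P_2)\ln5.5+(P_1-P_3)\ln11+(P_2+P_3)\ln16.5>1.4035,$$

and $\ln\mathbb Ee^{f(Z)}<\ln2.1412<0.7614$. Lemma 1 gives the first claim, and hence $\kappa(4/5)<1.948$.

Now let $\lambda\to\infty$ and write $s=\lambda-u$. By (2) and Jensen's inequality, $\lambda^2-\lambda\le s^2<\lambda^2$. Expanding (2) then gives $u=\frac12+O(1/\lambda)$. Uniformly on $\mathbb R$,

$$H(x):=x\operatorname{arsinh}x-\sqrt{1+x^2}=-1+\frac{x^2}2-\frac{x^4}{24}+\frac{x^6}{80}+O(x^8).$$

The moments of $Z$ of orders $2,4,6,8$ are $\lambda$, $3\lambda^2+\lambda$, $15\lambda^3+O(\lambda^2)$ and $O(\lambda^4)$. Hence

$$\begin{aligned}\lambda J&=s\,\mathbb EH(Z/s)+\lambda+\lambda\ln(s/\lambda)\\&=\frac12-\frac{(u-\frac12)^2}{2\lambda}+\frac1{\lambda^2}\Big(\frac7{48}-\frac{3u}8+\frac{u^2}2-\frac{u^3}3\Big)+O(\lambda^{-3}).\end{aligned}$$

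This equals $\frac12+\frac1{24\lambda^2}+O(\lambda^{-3})$. ∎

## 3. ACHIEVABILITY

Our certificate will violate its constraints at a small set of variables. We first show that no vector of $\mathcal K$ puts much mass on such a set.

### 3.1. Rare variables carry little mass

A *test* is a triple $(x,\phi,\tau)$, where $x\in\{0,\pm1\}$, $\phi$ is a bounded function of the state, and $\tau\in\mathbb R$. It does not depend on $n$. Variable $i$ *fails* the test if

$$\xi_i=x\quad\text{and}\quad\sum_{a\ni i}\phi(W_{a\setminus i})\ge\tau d.$$

The test is *rare* if, for some $\theta>0$,

$$c\big(\theta\tau-\ln\mathbb Ee^{\theta\phi(W)}\big)>1-|x|.$$

For $x\ne0$ this holds whenever $\tau>\mathbb E\phi(W)$.

**Lemma 3** *Let $\mathbf A$ be admissible and fix $\delta>0$. Let $B$ be the set of variables that fail at least one of a fixed finite list of rare tests. With probability $1-O(n^{-2})$, every $\mathbf w\in\mathcal K$ satisfies $\|\mathbf w_B\|_1\le\delta\|\mathbf w\|_1$.*

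*Proof.* It is enough to treat one test. Take $d-O(1)$ independent states $W'_a$, each formed from $(1-o(1))D$ labels and independent of $\xi_i$. By Chernoff's bound and (1), there is $\eta\in(0,1)$, depending only on the test and on $c,\lambda$, such that for large $n$

$$\mathbb P\Big(\xi_i=x,\ \sum_a\phi(W'_a)\ge\tau d-O(1)\Big)\le p^{1+\eta}. \tag{5}$$

*Case (O).* Put $h=\lceil8/(\beta\eta)\rceil$ and $r=\lceil4h/\beta\rceil$, and fix a set $I$ of $h$ variables. Let $U$ consist of the variables outside $I$ that lie in two or more checks meeting $I$. Then $p|U|\le(hd)^2p\omega\le n^{-\beta/2}$, so

$$\mathbb P(|U\cap\mathcal S|\ge r)\le(p|U|)^r\le n^{-2h}\le p^{2h}.$$

Call a check of $i\in I$ *private* if it contains no other member of $I$. All but at most $ht$ checks of $i$ are private. For a private check $a$, let $W'_a$ be its state with the labels of $U\cup I$ omitted. At most $1+hd\omega=o(D)$ labels are omitted. The states $W'_a$ and the labels on $I$ are all independent.

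If $|U\cap\mathcal S|<r$, then $W'_a=W_{a\setminus i}$ for all but at most $rt$ private checks of $i$. By (5),

$$\mathbb P(I\subseteq B)\le p^{2h}+p^{(1+\eta)h}\le2p^{(1+\eta)h}.$$

Since $p\le n^{-\beta}$, the probability that some variable has $h$ neighbors in $B$ is at most

$$2n\,(dD)^hp^{(1+\eta)h}\le2n\,p^{\eta h/2}\le2n^{-3}.$$

If no variable does, the inequalities defining $\mathcal K$ give

$$d\,\|\mathbf w_B\|_1\le\sum_{i\in B}\sum_{a\ni i}\sum_{j\in a\setminus i}w_j\le ht\,\|\mathbf w\|_1.$$

This suffices because $d\to\infty$.

*Case (G).* A *skinny tree* starts at a root variable. It takes all checks of the root, one further variable in each of them, all other checks of those variables, and so on, down to distance $2T$. It has $M=d(d-1)^{T-1}\ge\ln n$ leaves.

We first recall the averaging argument of [10, 11]. Let $\mathbf w\in\mathcal K$ be nonzero. For each check $a$, lay out the weights $w_i$, $i\in a$, as consecutive arcs that fill a circle. No arc exceeds half the circle. Let $\pi^a_{ij}$ be the length of the part of arc $i$ whose antipode lies in arc $j$. The matrix $\pi^a$ is symmetric, has zero diagonal, and has row sums $w_i$.

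Choose the root with probability proportional to $\mathbf w$. When check $a$ is entered from $i$, choose its child $j$ with probability $\pi^a_{ij}/w_i$. Along a uniformly random branch, each consecutive variable–check pair $(i,a)$ has probability $w_i/(d\|\mathbf w\|_1)$, by induction and the symmetry of $\pi^a$. So the expected fraction of leaves in $B$ is $\|\mathbf w_B\|_1/\|\mathbf w\|_1$. It remains to show that, with the stated probability, no skinny tree has $b=\lceil\delta M\rceil$ leaves in $B$.

A skinny tree has at most $M/(d-2)$ variables other than the root and the leaves. Since $\ln D=O(d)$, the root and these variables can be chosen in $ne^{O(M)}$ ways. There are then at most $2^MD^b$ ways to choose $b$ leaves.

By the girth assumption, the outward checks of these leaves involve disjoint sets of labels. Ignoring the inward check of a leaf changes its sum by $O(1)$. By (5), the total probability is at most

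$$ne^{O(M)}(Dp^{1+\eta})^b\le ne^{O(M)}p^{\eta\delta M/2}\le n^{-2}.$$

The last step uses $M\ge\ln n$ and $p\to0$. ∎

### 3.2. The certificate

*Proof of Theorem 1(a):* By Lemma 1, we can choose a bounded odd $f$ and $\epsilon\in(0,1)$ such that $\alpha=\mathbb Ef(Z+1)$ satisfies

$$c\big((1-\epsilon)\alpha-\ln\mathbb Ee^{f(Z)}\big)>1.$$

Here $\alpha>0$, because $\mathbb Ee^{f(Z)}\ge1$. Define

$$u_i=\frac1{\alpha d}\sum_{a\ni i}f(Z_a).$$

The vector $\mathbf u$ lies in the row space of $\mathbf A$, and $\|\mathbf u\|_\infty\le\|f\|_\infty/\alpha$.

Fix $\epsilon'>0$ and $\delta\in(0,\frac12)$. The following tests are rare, where $x=\pm1$:

$$\big(0,\pm f(Z),(1-\epsilon)\alpha\big),\quad\big(x,\pm(xf(Z+x)-\alpha),\epsilon'\alpha\big),\quad\big(x,-\mathbf 1\{N=0\},-\tfrac12e^{-\lambda}\big).$$

Let $B$ be as in Lemma 3. Every $i\notin B$ has these properties:

- If $i\notin\mathcal S$, then $|u_i|\le1-\epsilon$.
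- If $i\in\mathcal S$, then $|u_i-\xi_i|\le\epsilon'$, and at least $de^{-\lambda}/2$ checks of $i$ contain no other element of $\mathcal S$.

Work on the event of Lemma 3, and let $\nu\in\mathcal N(\mathbf A)$ with $\|\nu\|_1=1$. Then $\|\nu_B\|_1\le\delta$. Summing the cone inequalities for $|\nu|$ over the checks just described gives

$$\tfrac12e^{-\lambda}\|\nu_{\mathcal S\setminus B}\|_1\le\|\nu_{\overline{\mathcal S}}\|_1.$$

It follows that $\|\nu_{\overline{\mathcal S}}\|_1\ge e^{-\lambda}/6$. Since $\langle\mathbf u,\nu\rangle=0$,

$$\Phi(\nu)=\langle\xi-\mathbf u,\nu\rangle+\|\nu_{\overline{\mathcal S}}\|_1\ge\epsilon\|\nu_{\overline{\mathcal S}}\|_1-\epsilon'-(1+\|f\|_\infty/\alpha)\delta.$$

For small $\epsilon'$ and $\delta$ this gives (4) with $\gamma=\epsilon e^{-\lambda}/12$. ∎

*Proof of Theorem 3, first part:* Put $\varrho=\lambda e^{-\lambda}=\mathbb P(N=1)$. Choose $\tau_0\in(\varrho,e^{-\lambda}/C)$ with $c\,\mathrm{KL}(\tau_0\|\varrho)>1$, and then $\tau_1\in(C\tau_0,e^{-\lambda})$. The tests $(0,\mathbf 1\{N=1\},\tau_0)$ and $(\pm1,-\mathbf 1\{N=0\},-\tau_1)$ are rare.

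Let $\mathbf w\in\mathcal K$, and sum its inequalities over the pairs $(i,a)$ with $i\in a\cap(\mathcal S\setminus B)$ and $N_a=1$. This gives

$$\tau_1\|\mathbf w_{\mathcal S\setminus B}\|_1\le\tau_0\|\mathbf w_{\overline{\mathcal S}}\|_1+\|\mathbf w_{B\setminus\mathcal S}\|_1.$$

By Lemma 3, $(\tau_1-\delta)\|\mathbf w_{\mathcal S}\|_1\le(\tau_0+\delta)\|\mathbf w_{\overline{\mathcal S}}\|_1$. For small $\delta$ this implies FCP$(\mathcal S,C)$. ∎

### 3.3. The construction

*Proof of Theorem 2:* Take $\lambda=4/5$, $c=1.558$ and $d=\lceil c\ln(1/p)\rceil$. Then $cJ(\lambda)>1$ by Lemma 2, and $c/\lambda=1.9475$. It suffices to construct an admissible matrix with the stated number of rows.

*Suppose $k\le n^{19/20}$.* We use the Reed–Solomon matrices of [16, 17] with only $d$ evaluation points, as is done in group testing [18]. Let $q$ be the least prime above $k/\lambda$, so that $q\sim k/\lambda$.

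Read the base-$q$ digits of $j\in\{0,\dots,n-1\}$ as the coefficients of a polynomial $F_j$ over $\mathbb F_q$, with the least significant digit as constant term. Index the rows by $(x,y)\in\{0,\dots,d-1\}\times\mathbb F_q$. Put a one in column $j$ when $F_j(x)=y$. Thus $m=dq=(1.9475+o(1))k\ln(n/k)$.

The polynomials have bounded degree, so two columns share $O(1)$ ones. Varying the last digit shows that rows have weight at most $D=\lceil n/q\rceil$. Varying the last two digits shows that two rows share at most $\omega=\lceil n/q^2\rceil$ ones. Since $p\omega\le p+k/q^2$, condition (O) holds with a possibly smaller $\beta$.

*Suppose $k>n^{19/20}$.* We use a simple form of progressive edge growth [19]. Put

$$D=\lceil\lambda/p\rceil,\qquad m=\lceil1.001\,nd/D\rceil,\qquad T=\lceil\ln\ln n/\ln(d-1)\rceil.$$

Give each variable its $d$ edges one at a time. Each edge goes to the first check that has current degree less than $D$ and is not within distance $4T+3$ of the variable.

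At least $0.001\,nd/D\ge k$ checks have degree less than $D$ at every step. At most $(dD)^{2T+2}$ checks are too close. Write $\ell=\ln(1/p)\le\frac1{20}\ln n$. For large $n$ we have $d-1\ge\ell$ and $dD\le e^{2\ell}$. As $\ell/\ln\ell$ is increasing,

$$(2T+2)\ln(dD)\le\frac{4\ell\ln\ln n}{\ln\ell}+8\ell\le(0.6+o(1))\ln n.$$

So a suitable check always exists. The graph has girth at least $4T+6$, which gives (G). Finally, $1.001\cdot1.9475<1.95$. ∎

## 4. CONVERSE

In this section $\mathbf A$ is regular. By Section 2.3 and continuity, we may lower $p$ and $\lambda$ so that $pD=\lambda$ exactly, while keeping $cJ(\lambda)<1$ for Theorem 1(b). For Theorem 3 we keep $cJ_C(\lambda)<1$, and also arrange that $C\lambda<1$.

Write $\Delta$ for any quantity that is $O(p^\eta)$ for some fixed $\eta>0$, uniformly in the indices. Since $d=O(\ln(1/p))$, we have $d^{O(1)}\Delta=\Delta$ and $(1+\Delta)^{2d}=1+\Delta$.

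Under (G) we put $t=\omega=1$. In both cases $p\omega=\Delta$. Counting the overlaps of one row with the others gives $D(d-1)\le m\omega$, and hence $1/(np)=\Delta$.

### 4.1. Product weights

The next lemma gives nonnegative weights on the variables whose average over each check is close to a prescribed function of its state.

**Lemma 4** *Let $g$ be a fixed positive function of the state with $\mathbb Eg(W)=1$ and $c\,\mathbb E[g(W)\ln g(W)]<1$. Suppose that, for some constant $K\ge1$, we have $g\le K(1+N)$, and removing a nonzero label changes $g$ by a factor of at most $K$ in either direction. Then there are functions $L_j\ge0$ of the labels such that:*

*(i) $L_j/D\le\Delta$ always, and $\sum_jL_j\le(1+o(1))n$ with probability tending to one;*

*(ii) the averages $Y_a=D^{-1}\sum_{j\in a}L_j$ satisfy $\mathbb E(Y_a-g(W_a))^2=\Delta$;*

*(iii) the covariance matrix of $(L_j)$ has operator norm $O(d^2/p)$.*

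*Proof.* Write $\mathbb Eg^e$ for $\mathbb Eg(W)^e$. The derivative of $\ln\mathbb Eg^{1+\zeta}$ at $\zeta=0$ is $\mathbb E[g\ln g]$. So we can fix $\zeta,\eta\in(0,1)$ with

$$c\ln\mathbb Eg^{1+\zeta}<\zeta(1-\eta). \tag{6}$$

Define

$$\Lambda_j=\prod_{a\ni j}g(W_{a\setminus j}),\qquad L_j=\Lambda_j\,\mathbf 1\{\Lambda_j\le p^{\eta-1}\}.$$

*Moments.* Consider the checks of one or two variables $j,j'$. Let $U$ consist of $j,j'$ and all variables lying in two or more of these checks. Then $p|U|=\Delta$. Let $X=|U\cap\mathcal S|$, and let $W'_a$ be the state of $a$ with $U$ omitted.

The states $W'_a$ and the count $X$ are independent. Each member of $U$ affects at most $t$ factors of $\Lambda_j$. Hence $\Lambda_j$ is within a factor $K^{tX}$ of $\prod_{a\ni j}g(W'_a)$, and likewise for $j'$. Also, $g(W_a)$ is within a factor $K^X$ of $g(W'_a)$.

For any fixed real $e$ we have $\mathbb EK^{eX}=1+\Delta$. Each $W'_a$ is within total variation distance $\Delta$ of $W$. The growth bound on $g$ and Cauchy–Schwarz then give $\mathbb Eg(W'_a)^e=(1+\Delta)\mathbb Eg^e$ for fixed $e>0$.

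Multiplying these estimates, we obtain the following for $a\ni j$, and for $j'\ne j$ sharing exactly $r\le t$ checks with $j$:

$$\begin{aligned}\mathbb E\Lambda_j&=1+\Delta,&\mathbb E[\Lambda_j\Lambda_{j'}]&=(\mathbb Eg^2)^r+\Delta,\\ \mathbb E[\Lambda_jg(W_a)]&=\mathbb Eg^2+\Delta,&\mathbb E[\Lambda_j^{1+\zeta}g(W_a)]&=O\big((\mathbb Eg^{1+\zeta})^d\big).\end{aligned} \tag{7}$$

*Part (ii).* Since $\mathbb EL_j^2\le2p^{\eta-1}$, the diagonal terms contribute $\Delta$ to $\mathbb EY_a^2$. For $j\in a$, at most $d\omega=\Delta\cdot D$ other variables of $a$ share a second check with $j$. So (7) gives $\mathbb EY_a^2\le\mathbb Eg^2+\Delta$. By (6) and (7),

$$0\le\mathbb E[(\Lambda_j-L_j)g(W_a)]\le p^{\zeta(1-\eta)}\,\mathbb E[\Lambda_j^{1+\zeta}g(W_a)]=\Delta.$$

Thus $\mathbb E[Y_ag(W_a)]=\mathbb Eg^2+\Delta$. Also $\mathbb Eg(W_a)^2=\mathbb Eg^2+\Delta$. Expanding the square proves (ii).

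*Part (iii).* We bound the absolute sum of row $j$ of the covariance matrix. The diagonal entry is $O(1/p)$. Each of the at most $dD$ neighbors of $j$ contributes $O(1)$, by (7).

For any other $j'$, let $V$ be the set of common neighbors of $j$ and $j'$. Then $p|V|\le d^2p\omega=\Delta$, and $L_j,L_{j'}$ are independent given $\xi_V$. With $X=|V\cap\mathcal S|$,

$$0\le\mathbb E[L_j\mid\xi_V]\le K^{tX}\,\mathbb E[\Lambda_j\mid\xi_V=0]\le2K^{tX}.$$

Comparing this conditional expectation with its value at $\xi_V=0$, we see that its variance is at most

$$4\,\mathbb E[K^{2tX}\mathbf 1\{X\ge1\}]=O(p|V|).$$

The same holds for $j'$, so $|\mathrm{Cov}(L_j,L_{j'})|=O(p|V|)$. The sum of $|V|$ over all $j'$ is at most $(dD)^2$. This proves (iii).

*Part (i).* The first assertion follows from the truncation. By (iii), $\sum_jL_j$ has variance $O(nd^2/p)=n^2\Delta$. Its mean is at most $(1+\Delta)n$, so Chebyshev's inequality gives the second assertion. ∎

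### 4.2. A shorter vector with the same measurements

*Proof of Theorem 1(b):* Take $\mu<\lambda$ close to $\lambda$. Let $s'>0$ solve $\mathbb E\sqrt{s'^2+Z^2}=\mu$, and put

$$g(z)=\big(\sqrt{s'^2+z^2}+z\big)/\mu.$$

Then $\mathbb Eg(Z)=1$, the function $\ln g$ is Lipschitz, and $\mathbb E[g\ln g]\to J(\lambda)$ as $\mu\to\lambda$. So Lemma 4 applies. Define

$$v_j=\frac\mu{2D}\big(L_j(\xi)-L_j(-\xi)\big),\qquad\mathbf e=\xi-\mathbf v.$$

By (i), $\|\mathbf v\|_1\le(\mu/\lambda+o(1))np$ with probability tending to one. Since $\frac\mu2(g(z)-g(-z))=z$, part (ii) gives $\mathbb E\|\mathbf A\mathbf e\|_2^2=m\Delta$. By symmetry $\mathbb E\mathbf e=0$. By (iii), the covariance matrix of $\mathbf e$ has norm $O(d^2p)$.

It remains to correct the small error $\mathbf A\mathbf e$. Let $\Pi$ be the orthogonal projection onto the row space of $\mathbf A$. Let $\mathbf Q$ project onto the span of the right singular vectors with squared singular value in $(0,D/2)$, and let $R$ be its rank. Then

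$$R\,(D/2)^2\le\|\mathbf A\mathbf A^T-D\mathbf I\|_F^2\le m\,dD\,\omega.$$

As $m=O(npd)$, this gives $R=np\,\Delta$. Since $\Pi\preceq\mathbf Q+(2/D)\mathbf A^T\mathbf A$,

$$\mathbb E\|\Pi\mathbf e\|_2^2\le R\cdot O(d^2p)+\frac2D\,m\Delta=np^2\Delta.$$

Hence $\mathbb E\|\Pi\mathbf e\|_1\le\sqrt n\,(\mathbb E\|\Pi\mathbf e\|_2^2)^{1/2}=o(np)$.

The vector $\mathbf x'=\mathbf v+\Pi\mathbf e$ satisfies $\mathbf A\mathbf x'=\mathbf A\xi$. With probability tending to one,

$$\|\mathbf x'\|_1\le(\mu/\lambda+o(1))np<\|\xi\|_1.$$

Then $\nu=\mathbf x'-\xi$ lies in $\mathcal N(\mathbf A)$, and $\Phi(\nu)\le\|\mathbf x'\|_1-\|\xi\|_1<0$. ∎

### 4.3. A violating vector in the cone

*Proof of Theorem 3, second part:* Recall that $C\lambda<1$ and $\varrho=\lambda e^{-\lambda}$. Take $\mu\in(\varrho,C\lambda)$ close to $C\lambda$, and then $\epsilon>0$ with $\mu+\epsilon<C\lambda$.

Let $g=1/\mu$ when $N=1$, and $g=(1-\varrho/\mu)/(1-\varrho)$ otherwise. Then $\mathbb Eg=1$, and $\mathbb E[g\ln g]=\mathrm{KL}(\varrho/\mu\|\varrho)$ is close to $J_C(\lambda)$. So Lemma 4 applies.

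Let $\chi_a$ be the indicator of the event that $N_a=1$ and $\mu Y_a<1-\epsilon/2$. By (ii), $\mathbb E\chi_a=\Delta$. Put

$$w_j=1\ \ (j\in\mathcal S),\qquad w_j=\frac1D\Big(\mu L_j+\epsilon+\sum_{a\ni j}\chi_a\Big)\ \ (j\notin\mathcal S).$$

We verify the cone inequality at each pair $j\in a$.

- If $j\notin\mathcal S$, then $w_j=o(1)$ uniformly, while the other weights in $a$ sum to at least $\epsilon-o(1)$.
- If $j\in\mathcal S$ and $N_a\ge2$, another variable of $a$ has weight $1$.
- If $j\in\mathcal S$ and $N_a=1$, the other weights sum to at least $\mu Y_a+\epsilon+\chi_a-o(1)\ge1$.

Thus $\mathbf w\in\mathcal K$. Since $\mathbb E\sum_a\chi_a=m\Delta=o(np)$, with probability tending to one

$$\|\mathbf w_{\overline{\mathcal S}}\|_1\le\Big(\frac{\mu+\epsilon}\lambda+o(1)\Big)np<C\|\mathbf w_{\mathcal S}\|_1.$$

So FCP$(\mathcal S,C)$ fails. ∎
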